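# Powered Evidence: Sampling from Grammars and Probabilistic Circuits at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-level temperature scaling, products of experts and preference optimization all lead to distributions that are products of powers of language models. However, when a model has latent structure, normalizing such a distribution is #P-hard, and efficient samplers have been available only for special exponents. We determine the complexity of approximate sampling, using the view of Won et al. (2025) that a ratio of two distributions is the likelihood of an event. First, we show that powering a model preserves its conditional independences, provided that the evidence is powered as well. Second, we use this to sample from any fixed power $\alpha\ge0$ of a hidden Markov model, probabilistic context-free grammar or sum-product network in polynomial time, and to approximate its normalizing constant. The same holds for products of nonnegative powers of one grammar and a fixed number of hidden Markov models. Finally, we show that a negative exponent or a second grammar makes the problem NP-hard, and that under Gap-ETH the degree of the running time must grow linearly in $\alpha$, as ours does.

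## 1 Introduction

Many methods for steering language models ask for a sample from
$$\pi(y)\propto\prod_i\pi_i(y)^{\alpha_i},$$
where $y$ is an entire sequence. One factor gives sequence-level temperature scaling (Shih et al., 2023; Karan & Du, 2025). Three factors give $\pi_{\rm ref}(\pi_w/\pi_\ell)^{1/\beta}$, the policy learned by Direct Preference Optimization (DPO) from independent chosen and rejected responses (Rafailov et al., 2023; Won et al., 2025). Can such a distribution be sampled efficiently when the models themselves are tractable?

To our knowledge, this question has remained open for the classical latent sequence models. Integer powers of a hidden Markov model (HMM) can be handled by running several copies in parallel. For probabilistic context-free grammars (PCFGs) and sum-product networks, the known cases are the trivial $\alpha=1$ and the case $\alpha=0$, which is uniform sampling from the support. The latter had only a quasi-polynomial algorithm (Gore et al., 1997) until the work of Meel & de Colnet (2024). The obstacle is ambiguity: a string can have exponentially many derivations, and a power does not distribute over their sum.

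We start from the Differential Information Distribution of Won et al. (2025). They identify the ratio of two policies with the Bayesian evidence that turns one into the other, and explain DPO through a power law between two such ratios. We apply this idea inside a single model, to evidence about its hidden derivation.

In Section 3, we show that this evidence obeys a power law. We deduce that, outside a small exceptional set, the powered model never uses a collection of subderivations much more often than the powered submodels generate them.

In Section 4, we turn this bound into an algorithm. For a model of size $L$, it samples from the $\alpha$-th power in time $L^{O(1+\alpha)}$ and approximates the normalizing constant. It also approximates Rényi entropies of every fixed order $\alpha\ne1$, whose exact computation is #P-hard in general (Vergari et al., 2021).

In Section 5, we show that the sign condition, the restriction to one grammar, the dependence on $\alpha$ and access to the model's parameters are all necessary, the first three under standard complexity assumptions.

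## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, and consider strings in $\Sigma^n$. We set $0^\alpha=0$ for every $\alpha$, including $\alpha=0$.

**Circuits.** A *circuit* has $m$ gates. Each gate $g$ has a nonempty *scope* $I_g\subseteq[n]$ and a list of rules with positive weights. If $|I_g|=1$, its rules have the form $g\to\sigma$ with $\sigma\in\Sigma$. Otherwise they have the form $g\to(a,b)$, where $I_a$ and $I_b$ partition $I_g$. The root has scope $[n]$. The *size* counts gates, rules and symbols.

A *derivation* $T$ at $g$ consists of a rule of $g$ and, for a rule $g\to(a,b)$, derivations $T_a$ at $a$ and $T_b$ at $b$. It has a yield $y(T)\in\Sigma^{I_g}$ and a weight $w(T)$, the product of its rule weights. It has $2|I_g|-1$ subderivations, counting itself. Their scopes are distinct, and any two are nested or disjoint. Define
$$f_g(y)=\sum_{T\text{ at }g:\ y(T)=y}w(T),$$
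which can be evaluated bottom-up. We discard gates that have no derivation, together with the rules that use them.

A decomposable sum-product network with nonnegative weights takes this form in polynomial time, after smoothing, binarizing products and merging chains of sums. A PCFG in Chomsky normal form, restricted to length $n$, has one gate for each nonterminal and span. Its circuit is *contiguous*, meaning that every scope is an interval.

**Automata.** An *automaton* has a state set $Q$ with $|Q|\ge2$, a start state, an end state and nonnegative matrices $M_j(\sigma)$. It assigns to $y$ the start-to-end entry of $M_1(y_1)\cdots M_n(y_n)$. Every HMM of length $n$ has this form.

**Power products.** We consider two types of input.

- **Type I:** a circuit with root function $f$, and an exponent $\alpha\ge0$. Put $F=f^\alpha$ and $A=\max\{1,\alpha\}$, and let $L$ be the size.
- **Type II:** a contiguous circuit $f^{(0)}$ of size $L_0$, automata $f^{(1)},\dots,f^{(k)}$, and exponents $\alpha_i\ge0$. Put $F=\prod_i(f^{(i)})^{\alpha_i}$, $A=\max\{1,\alpha_0,\dots,\alpha_k\}$ and $L=L_0\prod_{i\ge1}|Q_i|^3$.

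Taking $f^{(0)}\equiv1$ covers products of HMMs alone. Our goals are to approximate $Z=\sum_yF(y)$ and, when $Z>0$, to sample from $\pi=F/Z$.

We count arithmetic operations, real powers and Poisson draws at unit cost. Our algorithm never subtracts, so for fixed rational exponents, polynomially many bits of precision change the law of a run by an exponentially small amount.

**Ratios as evidence.** If an event $X$ updates a distribution $p$ into $p'$, then Bayes' rule gives $P(X\mid y)\propto p'(y)/p(y)$. Conversely, any such ratio, scaled into $[0,1]$, is the likelihood of an event that performs the update. Won et al. (2025) call the normalized ratio the *Differential Information Distribution*. It follows that an event with likelihood $P(X\mid y)^\alpha$ updates the normalized power $p^\alpha$ into the normalized power $(p')^\alpha$.

## 3 Conditional independence under powering

### 3.1 How derivations encode evidence

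Fix a gate $g$. A *cut* $\tau$ is a nonempty set of gates whose scopes are disjoint subsets of $I_g$. Write $y_t$ for the restriction of $y$ to $I_t$, and $y_{-\tau}$ for the positions outside all scopes of $\tau$.

Given $y$, draw a derivation from the posterior $w(T)/f_g(y)$, and let $X_\tau$ be the event that it visits every gate of $\tau$. Set $P_g(X_\tau\mid y)=0$ when $f_g(y)=0$.

A derivation that visits $\tau$ splits uniquely into its subderivations at $\tau$ and a remainder, and these parts can be recombined freely. Hence
$$f_g(y)\,P_g(X_\tau\mid y)=h(y_{-\tau})\prod_{t\in\tau}f_t(y_t),\tag{1}$$
where $h(y_{-\tau})$ is the total weight of remainders with yield $y_{-\tau}$. Thus the evidence $X_\tau$ makes the pieces of the string independent. The next theorem transfers this property to the target.

**Theorem 3.1 (Power Law for Latent Evidence).** *From an input of either type, one can construct in $L^{O(1)}$ operations a circuit of size at most $L$, together with functions $F_g$ computable in $L^{O(1)}$ operations. Each $F_g$ has the same support as $f_g$, and $F_{\rm root}=F$. For every gate $g$ and cut $\tau$, there is a function $H\ge0$ such that*
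$$F_g(y)\,P_g(X_\tau\mid y)^A\ \le\ H(y_{-\tau})\prod_{t\in\tau}F_t(y_t)\ \le\ F_g(y),\qquad\forall y\in\Sigma^{I_g}.\tag{2}$$

(Proof in Appendix C.1) For Type I, the middle expression equals $F_g(y)P_g(X_\tau\mid y)^\alpha$. **Given the powered evidence, the pieces of a sample from the powered model are independent, and each follows its own powered submodel.**

### 3.2 Reuse of subderivations

We now lift the target from strings to derivations. For a derivation $T$ at $g$ with yield $y$, define
$$\nu(T)=F_g(y)\,\frac{w(T)}{f_g(y)},\qquad Z_g=\sum_yF_g(y),\qquad\bar\nu(T)=\frac{\nu(T)}{Z_g}.$$
On the derivations at each gate, $\bar\nu$ is a probability distribution. Its string follows the powered model, while its derivation given the string follows the original posterior.

Under $\bar\nu$, a cut is therefore visited with likelihood $P_g(X_\tau\mid y)$, whereas (2) controls the $A$-th power of that likelihood. The two are comparable unless the likelihood is very small. For $K\ge m$, call $T$ *typical* if
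$$P_g\big(X_\tau\mid y(T)\big)\ge K^{-|\tau|}\quad\text{for every cut }\tau\text{ that }T\text{ visits}.$$

**Theorem 3.2 (Reuse Bound).** *At every gate $g$, the derivations that are not typical have $\bar\nu$-mass at most $2m/K$. If $S_1,\dots,S_r$ are derivations with disjoint scopes contained in $I_g$, then*
$$\bar\nu\{T\text{ at }g:\ T\text{ is typical and contains }S_1,\dots,S_r\}\ \le\ K^{(A-1)r}\prod_{j=1}^r\bar\nu(S_j).$$

(Proof in Appendix C.2) The loss is one factor $K^{A-1}$ per subderivation, however far below $g$ it lies. By contrast, bounding the change of measure one rule at a time would lose a factor at every level.

## 4 Polynomial-time sampling

### 4.1 A population algorithm

Suppose that we want to estimate $Z_g$, where $|I_g|\ge2$, and have a number $\theta_t>0$ for each gate $t$ with $|I_t|<|I_g|$. One *pass* builds a population of derivations at each such $t$, in order of increasing scope size. Each member represents mass $\theta_t$.

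1. For a rule $t\to\sigma$, let $S$ be its derivation. Add $\mathrm{Poisson}(\nu(S)/\theta_t)$ copies of $S$.
2. For a rule $t\to(a,b)$, take every pair of members $S_a,S_b$ of the populations at $a$ and $b$, counting copies separately. Let $S$ be the derivation they form. Add a Poisson number of copies of $S$, with mean
$$\frac{\theta_a\theta_b}{\theta_t}\cdot\frac{\nu(S)}{\nu(S_a)\nu(S_b)}.$$
3. At $g$, form all derivations $T$ from pairs in the same way. Return the sum $\widehat Z_g$ of the numbers $\theta_a\theta_b\,\nu(T)/(\nu(T_a)\nu(T_b))$.

All draws use fresh randomness. The algorithm never tests typicality, which appears only in the analysis.

**Theorem 4.1 (Accuracy of One Pass).** *Let $0<\varepsilon\le1/2$, $K=64m/\varepsilon$ and $N=512\,nK^{A-1}/\varepsilon^2$. Suppose that $Z_t/(2N)\le\theta_t\le2Z_t/N$ whenever $|I_t|<|I_g|$. Then a pass takes $L^{O(1)}N^2$ operations in expectation, and*
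$$\Pr\big[\,|\widehat Z_g-Z_g|\le\varepsilon Z_g\,\big]\ge7/8.$$

(Proof in Appendix C.3) Members of a population are dependent because they share subderivations. Theorem 3.2 bounds the variance that this sharing creates.

### 4.2 Counting and sampling

The estimates at smaller scopes supply the numbers $\theta_t$ needed at larger ones. This gives our main result.

**Theorem 4.2 (Sampling at Every Temperature).** *Consider an input of either type, and let $\varepsilon,\delta\in(0,1/2]$.*

1. *With probability at least $1-\delta$, one can estimate $Z$ to relative error $\varepsilon$ in $(L/\varepsilon)^{O(A)}\log(1/\delta)$ operations.*
2. *If $Z>0$, one can sample from a distribution within total variation distance $\delta$ of $\pi$ in $L^{O(A)}\log^2(1/\delta)$ operations.*

(Proof in Appendix C.4) The theorem needs no mixing condition, bound on ambiguity or lower bound on probabilities. **It applies even when the target lives on strings that the original models generate with exponentially small probability.**

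**Remark 1.** Suppose that an automaton has at most one path of positive weight per string, as an $n$-gram model does. Any real power of it, including a negative one, is obtained by powering its nonzero entries. Such factors may therefore carry arbitrary exponents.

**Corollary 4.3 (Rényi Entropy and Divergence).** *For fixed $\alpha\ge0$ with $\alpha\ne1$, the order-$\alpha$ Rényi entropy of the distribution defined by a circuit can be estimated to additive error $\varepsilon$ in randomized time polynomial in $L$ and $1/\varepsilon$. For fixed $\alpha\in(0,1)$, the same holds for the Rényi divergence between two HMMs, or between a PCFG and an HMM, on strings of length $n$.*

Indeed, these quantities are $\frac1{1-\alpha}\log\sum_yp(y)^\alpha$ and $\frac1{\alpha-1}\log\sum_yp(y)^\alpha q(y)^{1-\alpha}$, and the unpowered models can be normalized exactly.

## 5 Limits of tractability

We say that an algorithm *solves* an instance if it samples within total variation distance $1/4$, or approximates $Z$ within a factor of two with probability at least $3/4$.

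### 5.1 Ratios and multiple grammars

**Theorem 5.1 (Hard Products).** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves either of the following:*

1. *products of powers of full-support HMMs, for any fixed exponent vector with a negative entry;*
2. *products of fixed nonnegative powers of two PCFGs.*

(Proof in Appendix C.5) Together with Theorem 4.2, this classifies all fixed exponent vectors for HMMs: the problem is tractable exactly when no exponent is negative.

**Corollary 5.2 (Sampling the DPO Optimum).** *Fix $\beta>0$, and let $\pi_w$ and $\pi_\ell=\pi_{\rm ref}$ be full-support HMMs. The policy proportional to $\pi_{\rm ref}(\pi_w/\pi_\ell)^{1/\beta}$ can be sampled in polynomial time if $\beta\ge1$. If $\beta<1$, it cannot unless $\mathrm{NP}=\mathrm{RP}$.*

This follows because the two exponents are $1-1/\beta$ and $1/\beta$.

### 5.2 The cost of low temperature

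The randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts the following for some $c,\rho\in(0,1)$. No bounded-error algorithm running in time $O(2^{cn})$ distinguishes satisfiable 3-CNF formulas on $n$ variables from those in which every assignment violates at least a $\rho$ fraction of the clauses.

**Theorem 5.3 (Optimal Dependence on the Exponent).** *Under Gap-ETH, there is $c'>0$ such that, for every fixed $\alpha\ge1/c'$, no algorithm solves Type I inputs in time $O(L^{c'\alpha})$. This holds even for mixtures of product distributions.*

(Proof in Appendix C.6) The degree $O(A)$ in Theorem 4.2 is therefore optimal up to a constant factor.

### 5.3 Access to the model

**Proposition 5.4 (Next-Symbol Queries).** *Fix $\alpha\ge0$ with $\alpha\ne1$. An algorithm that can only query next-symbol distributions needs $2^{\Omega(n)}$ queries to sample the $\alpha$-th power within total variation distance $1/4$, even for HMMs with $O(n)$ states.*

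(Proof in Appendix C.7) This standard hidden-prefix argument covers token-level tempering, and any particle or Metropolis method that sees only token probabilities.

## 6 Conclusion

We showed that every fixed nonnegative power of a grammar or decomposable circuit can be approximately sampled and normalized in polynomial time. The proof treats a visit to a set of gates as Bayesian evidence and follows that evidence through the powering operation. Our lower bounds show that the result does not extend to negative powers of HMMs or to two grammars, and that its dependence on the exponent has the right order.

## 7 Reproducibility statement

All results are theoretical, and we report no experiments. Section 4.1 and Appendix C.4 specify the algorithms. Appendix C contains the proofs.

## Appendix A: Limitations

The running time is a large polynomial, which we have not optimized. The algorithm needs an explicit model with nonnegative weights and a fixed sequence length, so it does not apply directly to neural language models. Theorems 5.1 and 5.3 are worst-case statements that rest on the stated complexity assumptions.

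## Appendix B: Related work

**Powers of tractable models.** Lyngsø & Pedersen (2002) study exact norm computations for HMMs and prove that finding the most probable string is hard. Vergari et al. (2021) give exact algorithms for integer powers of structured circuits and real powers of deterministic circuits. They also prove hardness of exact powers, products, quotients and Rényi entropies without such restrictions. We show that for nonnegative powers of one circuit, approximation removes both restrictions. The reductions in Theorem 5.1 are of a standard kind and are included to complete the classification.

**Approximate counting.** Arenas et al. (2021) resolve the case $\alpha=0$ for automata. Meel & de Colnet (2024) resolve it for grammars and decomposable circuits, and theirs is the closest work. We take two ideas from it: keeping dependent samples at every gate, and bounding their second moment by substituting into shared subderivations. Sharing a string's weight among its representations goes back to Karp et al. (1989).

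Our additions are the posterior lift $\nu$, the power law (2) and the truncation to typical derivations. The truncation handles $\alpha>1$, where ambiguity amplifies a string's weight and substitution alone gives an inequality in the wrong direction. For a single automaton, repeated $\ell_\alpha$ row sampling of prefixes (Cohen & Peng, 2015) is a natural alternative route. It relies on all derivations splitting the string in the same way, which fails for grammars.

**Monte Carlo methods.** Our pass resembles divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017), run over many overlapping decompositions at once. Guarantees for a single proposal distribution depend on how well it covers the target (Block & Shetty, 2026). The original model can cover its own power exponentially poorly.

## Appendix C: Derivations and proofs

### C.1 Proof for the power law (Theorem 3.1)

**Type I.** Take $F_g=f_g^\alpha$ and $H=h^\alpha$. Raising (1) to the power $\alpha$ gives
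$$H(y_{-\tau})\prod_{t\in\tau}F_t(y_t)=F_g(y)P_g(X_\tau\mid y)^\alpha.$$
Since $x^A\le x^\alpha\le1$ on $[0,1]$, inequality (2) follows.

**Type II.** We use the intersection construction of Bar-Hillel et al. (1961). Let $Q=\prod_{i\ge1}Q_i$. For each original gate $v$ and each $s,s'\in Q$, create a gate $(v,s,s')$ with scope $I_v$.

- A rule $v\to(a,b)$, with $a$ to the left of $b$, gives the rules $(v,s,s')\to((a,s,u),(b,u,s'))$ for all $u\in Q$. Each keeps the original weight.
- A rule $v\to\sigma$ at position $j$ gives the rule $(v,s,s')\to\sigma$. Its weight is multiplied by $\prod_iM^{(i)}_j(\sigma)_{s_i,s_i'}$, and it is omitted if this product is zero.

The new root consists of the original root with the tuples of start and end states.

A derivation at $g=(v,s,s')$ assigns one state tuple to each boundary between positions of $I_v$. It therefore corresponds bijectively to a derivation at $v$ together with one positive-weight path from $s_i$ to $s_i'$ in each automaton, all with the same yield. The weights multiply. Hence $f_g=\prod_{i=0}^kf_g^{(i)}$, where $f_g^{(0)}=f_v$ and $f^{(i)}_g$ is the total path weight in automaton $i$. Define
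$$F_g=\prod_{i=0}^k\big(f_g^{(i)}\big)^{\alpha_i}.$$

The event $X_\tau$ is the intersection of events $X^{(0)},\dots,X^{(k)}$. Here $X^{(0)}$ requires the original derivation to visit the underlying gates. For $i\ge1$, $X^{(i)}$ prescribes the states of path $i$ at both ends of each scope in $\tau$.

Splitting each component at these scopes shows that the total weight of its outcomes in $X^{(i)}$ with yield $y$ has the form
$$h^{(i)}(y_{-\tau})\prod_{t\in\tau}f_t^{(i)}(y_t).$$
This is at most $f_g^{(i)}(y)$. Put $H=\prod_i(h^{(i)})^{\alpha_i}$.

If some $f_g^{(i)}(y)$ is zero, all three expressions in (2) vanish. Otherwise the components are independent under the posterior. Writing $x_i=P(X^{(i)}\mid y)$, we obtain
$$P_g(X_\tau\mid y)=\prod_ix_i,\qquad H(y_{-\tau})\prod_{t\in\tau}F_t(y_t)=F_g(y)\prod_ix_i^{\alpha_i}.$$
Since $x_i^A\le x_i^{\alpha_i}\le1$, inequality (2) follows. ∎

### C.2 Proof for the reuse bound (Theorem 3.2)

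Fix $y$ with $f_g(y)>0$. An atypical derivation with yield $y$ lies in some event $X_\tau$ of posterior probability below $K^{-|\tau|}$. By a union bound, such derivations have posterior probability at most
$$\sum_{r\ge1}\binom mrK^{-r}\le e^{m/K}-1\le\frac{2m}K.$$
Under $\bar\nu$, the law of the derivation given $y$ is this posterior. Averaging over $y$ proves the first claim.

For the second claim, let $S_j$ be a derivation at $t_j$, and put $\tau=\{t_1,\dots,t_r\}$. Fix $y$ with $f_g(y)>0$ and $y_{t_j}=y(S_j)$ for all $j$. By (1), the derivations with yield $y$ that contain every $S_j$ have $\nu$-mass
$$\frac{F_g(y)}{f_g(y)}\,h(y_{-\tau})\prod_jw(S_j)=F_g(y)\,P_g(X_\tau\mid y)\prod_j\frac{w(S_j)}{f_{t_j}(y_{t_j})}.\tag{3}$$
If any of them is typical, then $P_g(X_\tau\mid y)\ge K^{-r}$, and so
$$P_g(X_\tau\mid y)\le K^{(A-1)r}P_g(X_\tau\mid y)^A.$$
The left inequality in (2) then bounds (3) by
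$$K^{(A-1)r}H(y_{-\tau})\prod_j\nu(S_j).\tag{4}$$

Summing the right inequality in (2) over all $y\in\Sigma^{I_g}$ gives
$$\Big(\sum_{y_{-\tau}}H(y_{-\tau})\Big)\prod_jZ_{t_j}\le Z_g.$$
Summing (4) over $y_{-\tau}$ and dividing by $Z_g$ now proves the claim. ∎

### C.3 Proof for the accuracy of one pass (Theorem 4.1)

For a derivation $S$ at a gate $t$ with $|I_t|<|I_g|$, let $C(S)$ be its number of copies, and put
$$\lambda(S)=\frac{\theta_t}{\nu(S)},\qquad W(S)=\lambda(S)\,C(S).$$
For $T$ at $g$, put $\lambda(T)=0$ and $W(T)=W(T_a)W(T_b)$. Then
$$\widehat Z_g=\sum_{T\text{ at }g}\nu(T)W(T).$$
A *family* is a set of derivations with pairwise disjoint scopes. It may be empty.

**Lemma C.1 (Two Moments).** *For derivations $T,T'$ at $g$, we have $\mathbb EW(T)=1$ and*
$$\mathbb E[W(T)W(T')]=\sum_{\mathcal S}\ \prod_{S\in\mathcal S}\lambda(S),$$
*where $\mathcal S$ ranges over the families of subderivations common to $T$ and $T'$.*

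*Proof.* Given the populations at smaller scopes, the counts $C(S)$ at the next scope size are independent Poisson variables. Their means are $W(S_a)W(S_b)/\lambda(S)$, with the numerator replaced by 1 for a rule $t\to\sigma$. We may therefore give every derivation its own independent random seed, so that $W(S)$ is a function of the seeds of its subderivations. In particular, derivations with disjoint scopes have independent values of $W$.

Given the seeds of all proper subderivations, $W(S)$ has mean $W(S_a)W(S_b)$ and variance $\lambda(S)W(S_a)W(S_b)$. This also holds at $g$. By induction, $\mathbb EW(S)=1$, and $R(S):=\mathbb EW(S)^2$ satisfies
$$R(S)=\lambda(S)+R(S_a)R(S_b),$$
with $R(S)=\lambda(S)+1$ for a rule $t\to\sigma$. A family inside $S$ is either $\{S\}$ or the union of a family inside $S_a$ and one inside $S_b$. Thus
$$R(S)=\sum_{\mathcal S\text{ inside }S}\ \prod_{S'\in\mathcal S}\lambda(S').\tag{5}$$

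Let $\mathcal M$ be the set of maximal common subderivations of $T$ and $T'$. Its members have disjoint scopes. Condition on the seeds of all common subderivations. The remaining seeds of $T$ and $T'$ are distinct, so $W(T)$ and $W(T')$ are conditionally independent.

Every child of a subderivation that is not common either is not common itself or belongs to $\mathcal M$. The induction used for the mean therefore shows that both conditional means equal $\prod_{S\in\mathcal M}W(S)$. Hence
$$\mathbb E[W(T)W(T')]=\prod_{S\in\mathcal M}R(S).$$
Expanding with (5) proves the lemma. ∎

**Accuracy.** Write $\widehat Z_g/Z_g=U+V$, where $U$ is the contribution of the typical derivations at $g$ and $V$ is the rest. Then $\mathbb EU+\mathbb EV=1$.

Theorem 3.2 gives $\mathbb EV\le2m/K=\varepsilon/32$. By Markov's inequality, $V\le\varepsilon/2$ with probability at least $15/16$. On that event, $|V-\mathbb EV|\le\varepsilon/2$.

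For $U$, Lemma C.1 gives
$$\operatorname{Var}U=\sum_{T\text{ typical}}\bar\nu(T)\sum_{\emptyset\ne\mathcal S\text{ inside }T}\bar\nu\{T'\text{ typical}:T'\text{ contains }\mathcal S\}\prod_{S\in\mathcal S}\lambda(S).$$
By the assumption on $\theta_t$, we have $\lambda(S)\bar\nu(S)\le2/N$. Theorem 3.2 therefore bounds each term of the inner sum by $(2K^{A-1}/N)^{|\mathcal S|}$. Since $T$ has fewer than $2n$ subderivations,
$$\operatorname{Var}U\le\Big(1+\frac{2K^{A-1}}N\Big)^{2n}-1\le\frac{8nK^{A-1}}N=\frac{\varepsilon^2}{64}.$$
By Chebyshev's inequality, $|U-\mathbb EU|\le\varepsilon/2$ with probability at least $15/16$. Both events hold with probability at least $7/8$.

**Cost.** The population at $t$ has expected size $Z_t/\theta_t\le2N$. Populations with disjoint scopes are independent, so each rule processes at most $4N^2$ pairs in expectation. There are at most $L$ rules, and each pair or copy costs $L^{O(1)}$ operations. ∎

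### C.4 Proof for counting and sampling (Theorem 4.2)

**Counting.** We have $Z=0$ exactly when the root has no derivation, which can be checked directly. Otherwise, process the gates in order of increasing scope size. For a scope of size one, compute $Z_g$ exactly.

At any other gate, set $\theta_t=\widetilde Z_t/N$, where $\widetilde Z_t$ are the earlier estimates. Run $O(\log(m/\delta))$ independent passes from scratch, and let $\widetilde Z_g$ be their median. Stop any pass that exceeds eight times the expected-cost bound of Theorem 4.1, and let it return 1.

Condition on the earlier estimates, and suppose that they have relative error at most $\varepsilon$. Then Theorem 4.1 applies, and each pass finishes accurately with probability at least $3/4$. By Hoeffding's inequality, the median is accurate with probability at least $1-\delta/m$. A union bound over the first inaccurate gate proves correctness. The total cost is
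$$L^{O(1)}N^2\log(m/\delta)=(L/\varepsilon)^{O(A)}\log(1/\delta).$$

**Sampling.** We follow the reduction of Jerrum et al. (1986). Let $Z(u)$ be the total $F$-weight of strings with prefix $u$. Deleting the rules $t\to\sigma$ that conflict with $u$ gives an input of the same type whose normalizing constant is $Z(u)$.

Consider a table of estimates $\widetilde Z(u)$ for all prefixes, each with relative error $\eta=1/(8n)$ and failure probability $\delta/(2(n+1)|\Sigma|^n)$. An entry is computed only when first needed, and is then stored. The whole table is accurate with probability at least $1-\delta/2$. Fix an accurate table.

Generate $y$ from left to right, extending $u$ by $\sigma$ with probability proportional to $\widetilde Z(u\sigma)$. Let $q(y)$ be the probability of generating $y$. Since
$$\Big(\frac{1+\eta}{1-\eta}\Big)^n\le e^{2/7}<\frac43,$$
the distributions $q$ and $\pi$ have the same support, on which $\pi(y)/q(y)\in[3/4,4/3]$. Accept $y$ with probability
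$$\frac{F(y)}{2\widetilde Z(\emptyset)\,q(y)}\in\Big[\frac13,\frac{16}{21}\Big].$$
An accepted string has law exactly $\pi$. After $O(\log(1/\delta))$ attempts, the probability that none is accepted is at most $\delta/2$. Each attempt reads $O(n|\Sigma|)$ entries, which gives the stated cost. ∎

### C.5 Proof for hard products (Theorem 5.1)

Take a 3-CNF formula with $n$ variables and $M$ clauses, each on three distinct variables.

**A negative exponent.** Let the negative exponent be $-\gamma$, and make all other factors uniform. Put $\eta=2^{-\lceil(n+3)/\gamma\rceil}/M$. Define $p$ as follows. With probability $\eta$, output a uniform assignment. Otherwise, choose a uniform clause and output a uniform assignment that violates it. This is a full-support mixture of product distributions, and hence an HMM with $O(Mn)$ states.

If $y$ violates $v(y)$ clauses, then
$$2^np(y)=\eta+(1-\eta)\,\frac{8v(y)}M.$$
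Under the weights $(2^np(y))^{-\gamma}$, each satisfying assignment has weight at least $2^{n+3}M^\gamma$. All other assignments together have weight at most $2^nM^\gamma$. A factor-two estimate of $Z$ therefore decides satisfiability. On a satisfiable formula, a sampler returns a satisfying assignment with probability at least $8/9-1/4$.

**Two grammars.** Consider strings of $2M$ blocks $B_1,\dots,B_{2M}$, each of $n$ bits. The first grammar requires, for every $j\le M$, that $B_{2j}$ is the reversal of $B_{2j-1}$ and that $B_{2j-1}$ satisfies clause $j$. The second requires, for every $j<M$, that $B_{2j+1}$ is the reversal of $B_{2j}$.

Both grammars have polynomial size, since a nonterminal need only record its position and whether the current clause is already satisfied. Give their rules any positive probabilities. In a string generated by both, all odd blocks equal one satisfying assignment, and every satisfying assignment gives such a string. Estimating $Z$, or drawing a sample and checking it, therefore decides satisfiability.

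In both cases we obtain $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

### C.6 Proof for the dependence on the exponent (Theorem 5.3)

Let $c'=c\rho/10$ and $\alpha\ge1/c'$. Given a formula on $n$ variables, put
$$\ell=\Big\lceil\frac{n/\alpha+5}{\rho}\Big\rceil,\qquad M=\lceil ne^{\rho\ell}\rceil.$$
Draw $M$ independent tests, each a conjunction of $\ell$ clauses chosen uniformly with replacement. Let $f(y)$ be the number of tests that $y$ passes.

A test depends on at most $3\ell$ variables, so its indicator is a sum of at most $8^\ell$ subcube indicators. Thus $f$ is an unnormalized mixture of product distributions. It has a circuit of size
$$L=O(nM8^\ell)=O\big(n^2\,2^{5n/(\alpha\rho)}\big).$$
Put $B=2^n(12n)^\alpha$. The strings with $f(y)<12n$ contribute at most $B$ to $Z$.

Suppose that every assignment violates at least a $\rho$ fraction of the clauses. Then each $f(y)$ is binomial with mean at most $Me^{-\rho\ell}\le2n$. The Chernoff bound gives $\Pr[f(y)\ge12n]\le2^{-12n}$. With probability at least $1-2^{-11n}$, no string has $f(y)\ge12n$, and so $Z\le B$.

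If the formula is satisfiable, then
$$Z\ge M^\alpha\ge n^\alpha e^{n+5\alpha}\ge8B.$$
A factor-two estimate separates the two cases. So do a constant number of samples, since in the satisfiable case each has $f(y)\ge12n$ with probability at least $7/8-1/4$.

An algorithm with running time $O(L^{c'\alpha})$ would thus distinguish the cases in time $\mathrm{poly}(n)\,2^{cn/2}$, including the construction. This contradicts Gap-ETH. ∎

### C.7 Proof for next-symbol queries (Proposition 5.4)

Let $\ell=\Omega(n)$ be the largest integer with $(n-\ell)|\alpha-1|\ge\ell+3$, and draw a secret $s\in\{0,1\}^\ell$ uniformly. The model first emits $\ell$ uniform bits. For $\alpha>1$, it continues with zeros if those bits equal $s$, and with uniform bits otherwise. For $\alpha<1$, exchange the two continuations. In either case $O(n)$ states suffice.

After powering, the prefix $s$ has $2^{(n-\ell)|\alpha-1|}\ge2^{\ell+3}$ times the mass of any other prefix of length $\ell$. It therefore has probability at least $8/9$.

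Until a query begins with $s$, the answers do not depend on $s$. An algorithm that makes $q$ queries thus outputs a string beginning with $s$ with probability at most $(q+1)2^{-\ell}$. This probability must be at least $8/9-1/4$, so $q=2^{\Omega(n)}$. ∎
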